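\documentclass[journal,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\hmax}[1]{H_{\max}^{#1}}
\newcommand{\hmin}[1]{H_{\min}^{#1}}
\newcommand{\pub}{{\rm pub}}
\newcommand{\prv}{{\rm prv}}
\newcommand{\nt}[1]{\|#1\|_\tau}

\begin{document}
\title{The optimal gap in one-shot channel coding via privacy amplification and information reconciliation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Renes and Renner bounded the one-shot public and private capacities of a classical-quantum channel by a difference of smooth min- and max-entropies. Their lower bound is smoothed at order $\eps$ and their upper bound at order $\sqrt\eps$. For finite-dimensional channels we remove this mismatch and determine the additive gap that remains. Suppose every message must have decoding error at most $\eps$ and leakage at most $\delta$, and cap the conditional min-entropy in the formula by the unconditional one. With smoothing radii $\sqrt\eps$ and $\sqrt\delta$, the formula bounds the private capacity from above, up to $\log\frac1{1-\delta}$ bits. With radii $\sqrt a<\sqrt\eps$ and $\sqrt b\le\sqrt\delta$, it is achievable up to $\log\max\{\eps/\eta^2,1/(\eta\mu^2)\}+24$ bits, where $\eta=\eps-a$ and $\mu=\delta-b+\delta\eta$. For $\eps,\delta\le\frac14$, with leakage measured against the eavesdropper's average state, we give classical channels on which no code reduces this gap by more than a universal constant. The corresponding gap for public communication is $\log(\eps/\eta^2)$.
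\end{abstract}

\begin{IEEEkeywords}
quantum information, channel coding, wiretap channel, privacy amplification, information reconciliation, smooth entropies
\end{IEEEkeywords}

\IEEEPARstart{A}{one-shot} coding theorem places the capacity of a single channel use between two values of an entropic formula. Its accuracy depends on how far apart the smoothing parameters of the two bounds are, and on the additive term that separates them. For a channel without structure, a small change of smoothing parameter can move the formula by any number of bits. One would therefore like to bring the parameters arbitrarily close together and to know what this costs in the additive term.

In this paper we settle that question, up to a universal constant, for the coding theorem of Renes and Renner~\cite{RR}. They built codes for classical-quantum channels from privacy amplification and information reconciliation, and obtained the formula $H_{\min}(T|Z)-H_{\max}(T|Y)$ for the private capacity. When error and leakage are both $\eps$, their lower bound uses smoothing radius $\eps/64$ and loses $4\log\frac1\eps+28$ bits, while their upper bound uses radius $\sqrt{2\eps}$. We keep their entropies and their worst-case criteria. We show that $\sqrt\eps$ is the correct radius on both sides, once the min-entropy is capped by $H_{\min}(T)$. We then find the additive loss as a function of the error, the leakage and the two radii, and prove it optimal when error and leakage are at most $\frac14$. The two costs $\eps/\eta^2$ and $1/(\eta\mu^2)$ that appear in the answer combine by taking their maximum, and spare reliability can be exchanged for secrecy.

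Many one-shot bounds have appeared since~\cite{RR}. For public communication with average error, Wang and Renner~\cite{WR} gave bounds in terms of hypothesis testing, which Cheng~\cite{Cheng} sharpened. Private codes based on covering and convex splitting were studied in~\cite{RSW,Wilde17,CG}, and finite-blocklength bounds for classical wiretap channels in~\cite{YSP}. The closest achievability result is that of Wilde~\cite{Wilde26}. It is free of dimension factors, but controls only the sum of the average error and the average leakage, so neither need meet its own budget. For the two primitives, the scale of smoothing is indicated by the second-order analysis of Tomamichel and Hayashi~\cite{TH} and by the work of Regula and Tomamichel~\cite{RT}. The latter show that $\hmin{\sqrt{\delta-\nu}}-\log\frac1{4\nu^3}$ bits can be extracted with trace distance $\delta$; see also~\cite{RC} for sharp bounds on universal hashing. Our upper bounds follow quickly from ideas in this literature. The new results are the lower bounds, which hold for each message and each criterion separately, and their optimality among all codes.

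Two obvious steps are too costly for our purpose. The first is to decode the smoothed state and appeal to the triangle inequality. An interference error $\iota$ then becomes $(\sqrt a+\sqrt\iota)^2$, and the cross term costs a factor $\eps/\eta$ in the number of messages. We instead build the decoder from the solution of a convex program, whose optimality conditions control the cross term. The second is to pass to worst-case error by expurgation alone, which can cost another factor $\eps/\eta$. We instead give each message one input from each stratum of a list sorted by reliability. The randomness that hides the message then also equalizes the errors.

Section~\ref{sec:def} states the results. Achievability is proved in Section~\ref{sec:ach}, the converse in Section~\ref{sec:conv}, and optimality of the gap in Section~\ref{sec:opt}. Section~\ref{sec:asy} treats sequences of channels, and Section~\ref{sec:concl} lists what remains open.

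\section{Definitions and Results}\label{sec:def}

Alphabets and dimensions are finite, and logarithms are binary. A channel $\Theta$ maps an input $x$ to a state $\vartheta_x^{YZ}$, where Bob holds $Y$ and Eve holds $Z$. A code with $M\ge1$ messages consists of a possibly random encoder and a measurement on $Y$. It has error $\eps$ if every message is decoded correctly with probability at least $1-\eps$. It has leakage $\delta$ if Eve's states $\omega_m$ satisfy
\begin{equation}\label{eq:leak}
\tfrac12\|\omega_m-\bar\omega\|_1\le\delta\quad\text{for all }m,\qquad \bar\omega=\tfrac1M\textstyle\sum_m\omega_m .
\end{equation}
The capacity $C^\eps_\pub$ is the largest $\log M$ for error $\eps$, and $C^{\eps,\delta}_\prv$ is the largest for error $\eps$ and leakage $\delta$. For $\delta=\eps$ these are the capacities of~\cite{RR}.

The smooth entropies are also those of~\cite{RR}, and are recalled in Appendix~\ref{app:ent}. Define
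\begin{align}
\Gamma^a_\pub&=\sup_{P_X}\Big[\hmin{}(X)-\hmax{\sqrt a}(X|Y)\Big],\\
\Gamma^{a,b}_\prv&=\sup_{P_T,\,T\to X}\Big[\min\big\{\hmin{}(T),\hmin{\sqrt b}(T|Z)\big\}-\hmax{\sqrt a}(T|Y)\Big].
\end{align}
Remark~\ref{rem:cap} shows that the cap $\hmin{}(T)$ cannot be omitted.

\begin{theorem}[Capacities with Matching Smoothing]\label{thm:main}
Let $\eps,\delta\in(0,1)$, $0\le a<\eps$ and $0\le b\le\delta$. Put
\begin{equation}
\eta=\eps-a,\qquad \mu=\delta-b+\delta\eta,\qquad
\Delta_\pub=\log\frac{\eps}{\eta^2},\qquad
\Delta_\prv=\log\max\Big\{\frac{\eps}{\eta^2},\frac1{\eta\mu^2}\Big\}.
\end{equation}
For every channel,
\begin{align}
\Gamma^a_\pub-\Delta_\pub-16&\le C^\eps_\pub\le\Gamma^\eps_\pub+\log\big\lfloor\tfrac1{1-\eps}\big\rfloor,\label{eq:pub}\\
\Gamma^{a,b}_\prv-\Delta_\prv-24&\le C^{\eps,\delta}_\prv\le\Gamma^{\eps,\delta}_\prv+\log\tfrac1{1-\delta}.\label{eq:prv}
\end{align}
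The private codes can be chosen so that $\frac12\|\omega_m-\omega_{m'}\|_1\le\delta$ for all pairs of messages.
\end{theorem}

\begin{theorem}[Optimality]\label{thm:opt}
Let $0<\eps,\delta\le\frac14$.
\begin{enumerate}
\item For all $0\le a<\eps$ and $0\le b\le\delta$, each of the following holds for classical channels of arbitrarily large capacity:
\[
C^\eps_\pub\le\Gamma^a_\pub-\Delta_\pub+8,\qquad
C^{\eps,\delta}_\prv\le\Gamma^{a,b}_\prv-\Delta_\prv+17 .
\]
\item If $0\le a\le\eps$, $0\le b\le\delta$ and $(a,b)\ne(\eps,\delta)$, then $C^{\eps,\delta}_\prv-\Gamma^{a,b}_\prv$ is unbounded above over classical channels.
\end{enumerate}
\end{theorem}

In this range, therefore, $\sup_\Theta(\Gamma^{a,b}_\prv-C^{\eps,\delta}_\prv)$ lies between $\Delta_\prv-17$ and $\Delta_\prv+24$, and neither radius in the upper bound of~\eqref{eq:prv} can be reduced. Two further consequences of the construction allow direct comparison with earlier work.

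\begin{corollary}[Without the Cap]\label{cor:nocap}
For $0<\eps\le\frac12$ and any $P_X$, or any $P_T$ and $T\to X$,
\begin{align*}
C^\eps_\pub&\ge\hmin{\sqrt\eps/4}(X)-\hmax{\sqrt\eps/4}(X|Y)-\log\tfrac1\eps-19,\\
C^{\eps,\eps}_\prv&\ge\hmin{\sqrt\eps/4}(T|Z)-\hmax{\sqrt\eps/4}(T|Y)-3\log\tfrac1\eps-24 .
\end{align*}
\end{corollary}

For $\eps<\frac12$ our results imply all four bounds of~\cite[Theorem~1]{RR}, constants included. For the private upper bound, note that multiplying a smoothed state by $1-\eps$ gives $\hmin{\sqrt\eps}+\log\frac1{1-\eps}\le\hmin{\sqrt{2\eps}}$.

Next let $D_H^r(\rho\|\omega)=-\log\min\{\Tr\omega Q:0\le Q\le\id,\ \Tr\rho Q\ge1-r\}$.

\begin{corollary}[Hypothesis-Testing Form]\label{cor:ht}
For $\eps,\delta\in(0,1)$, $0<\eta<\min\{\eps,\delta\}$, any $P_T$ and $T\to X$, and any state $\sigma^Z$,
\[
C^{\eps,\delta}_\prv\ge D_H^{\eps-\eta}(\rho^{TY}\|\rho^T\otimes\rho^Y)-D_H^{1-\delta+\eta}(\rho^{TZ}\|\rho^T\otimes\sigma^Z)-2\log\tfrac1\eta-\log\tfrac1{1-\delta}-20 .
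\]
\end{corollary}

Apart from the last two terms, this is the expression obtained from~\cite{Cheng} and~\cite[Corollary~3.4]{Wilde26} for the sum of the two average errors. Here both budgets are met by every message.

\section{Achievability}\label{sec:ach}

The proof has three parts: a decoder, a way of assigning inputs to messages, and a secrecy estimate for that assignment. Fix $P_T$ and $T\to X$, and write $\rho^{TYZ}=\sum_t|t\rangle\langle t|\otimes\rho_t^{YZ}$ with $p_t=\Tr\rho_t^{YZ}$. In operator expressions a scalar stands for that multiple of the identity. We use the entropies only through the following conditions.
\begin{itemize}
\item[(R)] $\gamma\ge1-a$, and there are operators $\varphi_t$ with $\sum_t\|\sqrt{\rho^Y_t}-\varphi_t\|_2^2\le a$ and $\sum_t\|\sqrt\tau\varphi_t\|_1\le\sqrt{\gamma\Tr\tau}$ for all $\tau\ge0$.
\item[(P)] There are operators $\xi_t$ and a state $\sigma$ with $\sum_t\|\sqrt{\rho^Z_t}-\xi_t\|_2^2\le b$ and $\xi_t\xi_t^*\le\lambda\sigma$ for all $t$.
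\end{itemize}
By Lemma~\ref{lem:smooth} in Appendix~\ref{app:ent}, they hold whenever $\log\gamma\ge\hmax{\sqrt a}(T|Y)$ and $-\log\lambda\le\hmin{\sqrt b}(T|Z)$. For Corollary~\ref{cor:ht} we also allow the following alternative to (R).
\begin{itemize}
\item[(R$'$)] There are tests $0\le Q_t\le1$ with $\sum_t\Tr\rho_t^Y(1-Q_t)\le a$ and $\sum_t\Tr\rho^YQ_t\le\gamma$.
\end{itemize}
This too implies $\gamma\ge1-a$, since $\rho^Y\ge\rho_t^Y$.

\subsection{Information Reconciliation Without the Triangle Inequality}

In this subsection $\rho_t=\rho_t^Y$. We first attach an operator $A_t$ to each letter. The number $e_t$ below is the error that the decoder would make on $\rho_t$ in the absence of competing letters.

\begin{lemma}[Decoding Operators]\label{lem:kkt}
Assume {\rm(R)} and let $\ell>0$. There are operators $A_t\ge0$ with $\sum_tA_t\le\ell$ and a nonzero $\tau\ge0$ such that, with $e_t=\Tr\rho_t(1+A_t)^{-1}$,
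\begin{align}
\rho_tA_t&=(1+A_t)\,\tau A_t(1+A_t),\label{eq:kkt}\\
\textstyle\sum_te_t+\frac\ell2\Tr\tau&\le a+2\gamma/\ell .\label{eq:slack}
\end{align}
\end{lemma}
\begin{IEEEproof}
Minimize $\sum_t\Tr\rho_t(1+A_t)^{-1}$ subject to $A_t\ge0$ and $\sum_tA_t\le\ell$. The objective is convex and differentiable, and the feasible set is compact and contains a strictly feasible point. The gradient in $A_t$ is $-\chi_t\chi_t^*$, where $\chi_t=(1+A_t)^{-1}\sqrt{\rho_t}$. At a minimizer, the Karush--Kuhn--Tucker conditions provide $\tau\ge0$ with
\[
\chi_t\chi_t^*\le\tau,\qquad \chi_t\chi_t^*A_t=\tau A_t,\qquad \textstyle\sum_t\Tr\tau A_t=\ell\Tr\tau .
\]
The first relation shows $\tau\ne0$. The second gives~\eqref{eq:kkt}, because $\rho_t=(1+A_t)\chi_t\chi_t^*(1+A_t)$. It also gives
\[
e_t=\Tr\chi_t^*\sqrt{\rho_t}=\|\chi_t\|_2^2+\Tr\tau A_t .
\]
By Fact (F1) of Appendix~\ref{app:facts}, $\chi_t=\sqrt\tau C_t$ for a contraction $C_t$, so $|\Tr\chi_t^*\varphi_t|\le\|\sqrt\tau\varphi_t\|_1$. Therefore
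\[
a\ge\sum_t\Big(2\operatorname{Re}\Tr\chi_t^*(\sqrt{\rho_t}-\varphi_t)-\|\chi_t\|_2^2\Big)\ge\sum_te_t+\ell\Tr\tau-2\sqrt{\gamma\Tr\tau}.
\]
Now use $2\sqrt{\gamma\Tr\tau}\le\frac\ell2\Tr\tau+2\gamma/\ell$.
\end{IEEEproof}

The spare term $\frac\ell2\Tr\tau$ in~\eqref{eq:slack} will pay for all interference between letters. The measurement in the next lemma is a shifted version of the one introduced by Beigi and Tomamichel~\cite{BT}. We permit \emph{null} letters, for which $p_t$ and all associated operators are zero.

\begin{lemma}[Interference]\label{lem:dec}
Let $t_1,\dots,t_N$ be independent random letters with $\sum_j\E A_{t_j}\le\kappa$, where $0<\kappa\le2^{-10}$. There are operators $\Lambda_j\ge0$ with $\sum_j\Lambda_j\le1$ and numbers $z_j\ge0$, all depending on the letters, such that
\[
\Tr\rho_{t_j}(1-\Lambda_j)\le e_{t_j}+z_j,\qquad \textstyle\sum_j\E z_j\le9\kappa^{3/2}\Tr\tau .
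\]
\end{lemma}
\begin{IEEEproof}
Let $S=\sum_jA_{t_j}$ and $R=(x+S)^{-1}$ for $x\ge1$. Set $\Lambda_j=\int_1^\infty RA_{t_j}R\,dx$, so that $\sum_j\Lambda_j=S(1+S)^{-1}\le1$. Suppressing $j$, write $\rho=\rho_{t_j}$, $A=A_{t_j}$, $B=S-A$, and
\[
R_A=(x+A)^{-1},\quad R_B=(x+B)^{-1},\quad g=AR_A,\quad f=A(1+A)R_A^2,\quad \tilde B=B-BRB .
\]
Then $0\le f\le g\le A/x$ and $f^2\le g^2\le A/(4x)$. The resolvent identity gives
\begin{equation}\label{eq:res}
R_A-R=R_A\tilde BR_A,\qquad 0\le\tilde B\le B,\qquad \tilde BR_A=BR=BR_B-\tilde BgR_B .
\end{equation}
Expand $RAR$ around $R_A$ and drop the positive term $(R_A-R)A(R_A-R)$. Since $\int_1^\infty AR_A^2\,dx=1-(1+A)^{-1}$, the first claim holds with
\[
z_j=2\int_1^\infty\big|\Tr[(R_A-R)\rho AR_A]\big|\,dx .
\]
By~\eqref{eq:kkt} and~\eqref{eq:res}, the trace in the integrand equals
\begin{equation}\label{eq:three}
\Tr[f\tilde BR_A(1+A)\tau]=\Tr[f\tilde Bg\tau]+\Tr[fBR_B\tau]-\Tr[f\tilde BgR_B\tau].
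\end{equation}
This is linear in $\tau$, so in estimating it we may take $\Tr\tau=1$.

For a family $X=(X_j)$ of random operators put $\nt X^2=\sum_j\E\|X_j\sqrt\tau\|_2^2$. Cauchy--Schwarz gives $\sum_j\E|\Tr X_j^*X'_j\tau|\le\nt X\nt{X'}$. Let $G(x)=\nt g^2$. Then $G(x)\le\kappa/(4x)$, and $\int_1^\infty G\,dx\le\kappa$ because $\int_1^\infty g^2dx\le A$. As $B$ is independent of $A$ and $\E B\le\kappa$, both $\nt{\tilde B^{1/2}f}^2$ and $\nt{\tilde B^{1/2}g}^2$ are at most $\kappa G(x)$. Moreover $g\tilde Bg=A(R_A-R)A\le A$. After taking absolute values and expectations and summing over $j$, the three terms of~\eqref{eq:three} are thus at most
\begin{equation}\label{eq:threeb}
\kappa G(x),\qquad \frac{\sqrt\kappa}{x}\,\beta,\qquad \frac{\kappa}{2\sqrt x}\,\alpha,
\qquad\text{where}\quad \alpha=\nt{A^{1/2}R_B},\quad \beta=\nt{A^{1/2}BR_B}.
\end{equation}

By independence, $A$ may be replaced in $\alpha$ and $\beta$ by its mean $\bar A$. These means sum to at most $\kappa$. Let $D=R_B-R=R_B(A-ARA)R_B$. From $0\le D\le1/x$ we get $D^2\le R_BAR_B/x$, and hence
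\[
\nt{\bar A^{1/2}D}\le\sqrt{\kappa/x}\;\alpha .
\]
The operators $R$ and $SR$ do not depend on $j$, and $(SR)^2\le S/(4x)$. Therefore
\[
\nt{\bar A^{1/2}R}\le\sqrt\kappa/x,\qquad \nt{\bar A^{1/2}SR}\le\kappa/(2\sqrt x).
\]
Put $k=(1-\sqrt\kappa)^{-1}\le\frac{32}{31}$. Applying the triangle inequality to $R_B=R+D$ gives $\alpha\le k\sqrt\kappa/x$. Applying it to $BR_B=SR-xD$ gives $\beta\le(\frac12+k)\kappa/\sqrt x$. Integration of~\eqref{eq:threeb} now yields
\[
\textstyle\sum_j\E z_j\le2\kappa^2+2(1+3k)\kappa^{3/2}\le9\kappa^{3/2}.
\]
\end{IEEEproof}

\subsection{Distribution Shaping That Equalizes the Errors}

As in~\cite{RR}, a message is represented by a set of letters, from which the encoder draws with probabilities proportional to $p_t$. We call this set a \emph{row}.

Suppose $p_t\le\lambda$ for all $t$, and let numbers $e_t\ge0$ and an integer $L\ge1$ be given. Add null letters, with $e_t=0$, until the alphabet has size $(K+1)L$ for some $K\ge1$. Sort the letters by increasing $e_t-\eps p_t$ and cut the list into consecutive strata $\mathcal T_1,\dots,\mathcal T_{K+1}$ of size $L$. A random row is $(t_1,\dots,t_K)$, with the $t_k$ independent and uniform on $\mathcal T_k$. The last stratum is unused. This shift by one stratum is the grouping device familiar from bin packing~\cite{FL}.

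\begin{lemma}[Every Row Is Balanced]\label{lem:row}
Every row satisfies $\sum_k(e_{t_k}-\eps p_{t_k})\le\frac1L\big(\sum_te_t-\eps\big)+\eps\lambda$.
\end{lemma}
\begin{IEEEproof}
The $k$th summand is at most the mean of $e_t-\eps p_t$ over $\mathcal T_{k+1}$. The means over all $K+1$ strata add up to $\frac1L(\sum_te_t-\eps)$, and the mean over $\mathcal T_1$ is at least $-\eps\lambda$.
\end{IEEEproof}

\subsection{Privacy Amplification for Stratified Rows}

We split each of Eve's states into a positive part of small trace and a Hermitian part that concentrates. The idea of letting the second part be non-positive comes from~\cite{RT}.

\begin{lemma}[Most Rows Are Secret]\label{lem:pa}
Assume {\rm(P)}, $p_t\le\lambda$, $0<\nu\le1$ and $L\lambda\le\nu^2/64$. For a random row let $\Omega=L\sum_k\rho^Z_{t_k}$. There is a fixed operator $\bar N$ such that, except with probability at most $17/64$,
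\begin{equation}\label{eq:secret}
|1-\Tr\Omega|+\|\Omega-\bar N\|_1\le b+\nu .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\psi_t=\sqrt{\rho^Z_t}$ and $D_t=(\psi_t-\xi_t)(\psi_t-\xi_t)^*$. Replacing $\xi_t$ by $0$ where necessary, we may assume $\Tr D_t\le p_t$. By (F1), $\xi_t=\sqrt{\lambda\sigma}\,C_t$ with $C_t$ a contraction. Then
\[
\rho_t^Z=D_t+N_t,\qquad N_t=\sqrt\sigma J_t+J_t^*\sqrt\sigma,\qquad J_t=\sqrt\lambda\,C_t(\psi_t-\xi_t/2)^* .
\]
The operator $\psi_t-\xi_t/2$ is the midpoint of $\psi_t$ and $\psi_t-\xi_t$, so $\|J_t\|_2^2\le\lambda p_t$.

Let $\bar N=\sum_{t\notin\mathcal T_{K+1}}N_t$, $d=L\sum_k\Tr D_{t_k}$ and $J=L\sum_kJ_{t_k}$. We have $\E d\le b$, and $\|\sqrt\sigma X\|_1\le\|X\|_2$ for every $X$. The left side of~\eqref{eq:secret} is thus at most $b+V$, where
\[
V=|1-\Tr\Omega|+|d-\E d|+2\|J-\E J\|_2 .
\]
By independence, each of $\Tr\Omega$, $d$ and $J$ has variance at most $L\sum_t\lambda p_t=L\lambda$. Also $0\le1-\E\Tr\Omega\le L\lambda$. Minkowski's inequality gives $\E V^2\le(\sqrt{1+L\lambda}+3)^2L\lambda\le17\nu^2/64$, and Markov's inequality completes the proof.
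\end{IEEEproof}

\subsection{Assembling the Code}

\begin{proposition}\label{prop:code}
Let $0\le a<\eps<1$ and $\eta=\eps-a$. Assume $p_t\le\lambda$ for all $t$, and either {\rm(R)} or {\rm(R$'$)}. For any $0<u\le\eta/(2\eps)$ there is a code with error $\eps$ and
\begin{equation}\label{eq:size}
\log M\ge\log\frac{\eta u}{\lambda\gamma}-15 .
\end{equation}
If also {\rm(P)} holds and $u\le\nu^2/64$ with $0<\nu\le1$, the code can be chosen with $\frac12\|\omega_m-\omega_{m'}\|_1\le b+\nu$ for all $m,m'$.
\end{proposition}
\begin{IEEEproof}
Let $y=2^{-13}\eta u/(\lambda\gamma)$. We need $M\ge y/4$, so we may assume $y>4$. Put
\[
L=\lfloor u/\lambda\rfloor,\qquad M_0=\lfloor2^{-13}\eta L/\gamma\rfloor .
\]
Since $\eta\le\gamma$, we have $L\ge1$ and $M_0\ge y-1-2^{-13}\ge0.749\,y$.

Assume (R) first. Apply Lemma~\ref{lem:kkt} with $\ell=4\gamma/\eta$, and draw $M_0$ independent rows $(t_{mk})_k$. By Lemma~\ref{lem:row}, inequality~\eqref{eq:slack} and $L\eps\lambda\le\eta/2$, every row satisfies
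\begin{equation}\label{eq:margin}
\sum_k(e_{t_{mk}}-\eps p_{t_{mk}})\le-\frac{\ell\Tr\tau}{2L}<0 .
\end{equation}
In particular its weight $\sum_kp_{t_{mk}}$ is positive. To send $m$, Alice picks $k$ with probability proportional to $p_{t_{mk}}$ and passes $t_{mk}$ through $T\to X$.

Lemma~\ref{lem:dec} applies to the $M_0K$ letters with $\kappa=M_0\ell/L\le2^{-11}$. Bob performs its measurement and reports the row index, with the leftover outcome assigned arbitrarily. The error of message $m$ is at most $\sum_k(e_{t_{mk}}+z_{mk})/\sum_kp_{t_{mk}}$. By~\eqref{eq:margin}, it exceeds $\eps$ only if $\sum_kz_{mk}>\ell\Tr\tau/(2L)$. The expected number of such rows is at most
\[
9\kappa^{3/2}\cdot2L/\ell=18\sqrt\kappa\,M_0\le0.398\,M_0 .
\]

Under (R$'$), stratify using $e_t=\Tr\rho^Y_t(1-Q_t)$. The left side of~\eqref{eq:margin} is then at most $-\eta/(2L)$. Bob uses the square-root measurement of the operators $\rho^Y_{t_{mk}}$. By (F2) we may take $z_{mk}=\Tr B_{mk}Q_{t_{mk}}$, where $B_{mk}$ is the sum of these operators over all other positions. Since $\E B_{mk}\le M_0\rho^Y/L$, we get $\E\sum_kz_{mk}\le M_0\gamma/L^2\le2^{-13}\eta/L$. The expected number of rows with error above $\eps$ is again below $0.398\,M_0$.

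If secrecy is required, Lemma~\ref{lem:pa} shows that on average at most $0.266\,M_0$ rows violate~\eqref{eq:secret}. Some realization therefore has at least $0.336\,M_0\ge y/4$ rows that meet all requirements, and we keep these. Eve's state for such a row is $\omega_m=\Omega/\Tr\Omega$, so~\eqref{eq:secret} gives $\|\omega_m-\bar N\|_1\le b+\nu$. The pairwise bound follows from the triangle inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
For~\eqref{eq:pub}, take $T=X$, $\lambda=2^{-\hmin{}(X)}$, $\log\gamma=\hmax{\sqrt a}(X|Y)$ and $u=\eta/(2\eps)$.

For~\eqref{eq:prv}, take $-\log\lambda=\min\{\hmin{}(T),\hmin{\sqrt b}(T|Z)\}$ and $\log\gamma=\hmax{\sqrt a}(T|Y)$. Apply the proposition with error $\eps-\eta/2$, with $\nu=\mu/2$, and with $u=\min\{\eta/(4\eps),\mu^2/256\}$. As $(\eta/2)u\ge2^{-9}2^{-\Delta_\prv}$, the code has the stated size. Its pairwise trace distances are at most $b+\mu/2\le\delta(1+\eta/2)$.

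Now let Alice, with probability $\eta/2$, ignore the message and send a fixed input. The error is then at most $\eps$, and the pairwise distances are at most $(1-\eta/2)(1+\eta/2)\delta\le\delta$. Convexity gives~\eqref{eq:leak}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:nocap}]
Start from (R) and (P) with $a=b=\eps/16$, $\log\gamma=\hmax{\sqrt a}(T|Y)$ and $-\log\lambda=\hmin{\sqrt b}(T|Z)$. In the public case $T=X$ and $Z$ is trivial. A letter with $p_t>4\lambda$ has $\|\xi_t\|_2^2<p_t/4$, and so contributes at least $p_t/4$ to the sum in (P). Such letters have total probability at most $4b\le\frac18$.

Delete them and renormalize. Then (R), (P) and the bound on $p_t$ hold with $(a,b,\gamma,\lambda)$ replaced by $(\frac\eps{14},\frac\eps{14},\frac87\gamma,\frac{32}7\lambda)$. Use Proposition~\ref{prop:code} with $\eta=\nu=\frac{13}{14}\eps$ and the largest permitted $u$. The constants are $16+\log\frac{256}{49}+2\log\frac{14}{13}<19$ and $21+\log\frac{256}{49}+3\log\frac{14}{13}<24$.
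\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:ht}]
Write the two divergences as $-\log\beta_Y$ and $-\log\beta_Z$. We may assume $\beta_Z>0$ and $p_t>0$ for all $t$. Let $\omega=\rho^T\otimes\sigma$. Lagrange duality gives
\[
\beta_Z=\max_{c>0}\frac{\delta-\eta-\Tr(\rho^{TZ}-c\,\omega)_+}{c}.
\]
For an optimal $c$, put $b=\Tr(\rho^{TZ}-c\,\omega)_+$ and $\nu=\delta-b=\eta+c\beta_Z$. Then $c\ge1-b\ge1-\delta$ and $c\beta_Z\le1$.

Choose $N$ with $Np_t\ge1$ for all $t$, and split each letter into $\lceil Np_t\rceil$ equally likely copies. Each copy has probability $p'\le1/N$, and (R$'$) holds with $a=\eps-\eta$ and $\gamma=2N\beta_Y$. If $\vartheta$ is Eve's normalized state for a copy, then $\vartheta\le c\sigma+D$ with $D=(\vartheta-c\sigma)_+$. By (F1), $\sqrt\vartheta=\sqrt{c\sigma}\,C+\sqrt D\,C'$ with contractions $C,C'$. The choice $\xi=\sqrt{p'c\sigma}\,C$ gives (P) with $\lambda=c/((1-\delta)N)\ge1/N$. Since $\nu^2\ge4\eta c\beta_Z$, we may take $u=\eta c\beta_Z/16$ in Proposition~\ref{prop:code}.
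\end{IEEEproof}

\section{Converse}\label{sec:conv}

Given a private code with $M$ messages, let $T$ be the uniformly distributed message and $T'$ Bob's guess. The law of $(T,T')$ conditioned on $T=T'$ has squared fidelity at least $1-\eps$ with the true law. Its conditional max-entropy is zero. Data processing~\cite{TCR} gives
\begin{equation}\label{eq:convmax}
\hmax{\sqrt\eps}(T|Y)\le\hmax{\sqrt\eps}(T|T')\le0 .
\end{equation}

For Eve we use the geometric-mean argument of Regula, Lami and Datta~\cite{RLD}. Let $\rho=\rho^{TZ}$, $S=\id\otimes\bar\omega/M$ and $P=S+(\rho-S)_+$. Then $\rho\le P$, $S\le P$ and $\Tr(P-S)\le\delta$. On the support of $P$ define $G=P^{-1/2}(P^{1/2}SP^{1/2})^{1/2}P^{-1/2}$. It satisfies $0\le G\le1$ and $GPG=S$, so
\[
\Tr\rho(1-G^2)\le\Tr P(1-G^2)\le\delta .
\]
The state $\bar\rho=G\rho G/\Tr\rho G^2$ therefore obeys $\bar\rho\le S/(1-\delta)$. Moreover $F(\rho,\bar\rho)^2=(\Tr\rho G)^2/\Tr\rho G^2\ge1-\delta$. Hence $\hmin{\sqrt\delta}(T|Z)\ge\log M+\log(1-\delta)$. Together with $\hmin{}(T)=\log M$ and~\eqref{eq:convmax}, this proves the upper bound in~\eqref{eq:prv}.

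In a public code each message may be assigned its best input, so the encoder can be taken deterministic. At most $\lfloor1/(1-\eps)\rfloor$ messages share a codeword. If $X$ is uniform on the distinct codewords, Bob can guess it with probability at least $1-\eps$. Applying~\eqref{eq:convmax} to $X$ gives the upper bound in~\eqref{eq:pub}. This completes the proof of Theorem~\ref{thm:main}.

\section{Optimality of the Gap}\label{sec:opt}

We now prove Theorem~\ref{thm:opt}, using one family of channels for each term in $\Delta_\prv$. In both families there are $n$ inputs, and we evaluate the formula at uniform $T=X$. We smooth by conditioning on an event; the squared fidelity is then the probability of that event. Both families have $\Gamma\ge\log n-2$, so by Theorem~\ref{thm:main} their capacities grow without bound.

\subsection{The Cost of Worst-Case Reliability}

Let $e=\eps+\eta$ and $j=\lfloor e/(2\eta)\rfloor$, so that $j\ge\max\{1,\eps/(4\eta)\}$. Take $n=jg$ with $g$ large. There are $g$ \emph{list inputs}. For these, Bob receives a uniformly random set of $j+1$ list inputs containing the one sent. Every other input is erased with probability $e$ and otherwise received exactly. Eve receives nothing.

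The overall erasure probability is $(1-1/j)e\le a$. Conditioning on no erasure and using~\eqref{eq:clmax} gives $2^{\hmax{\sqrt a}(X|Y)}\le2/(1-a)\le4$. Thus $\Gamma^{a,b}_\prv\ge\Gamma^a_\pub\ge\log n-2$.

Consider a code with error $\eps$. We may assume it is deterministic, and its codewords are then distinct. If a codeword can be erased, Bob must output its message with probability at least $\eta/e$ upon erasure. There are therefore at most $e/\eta$ such codewords.

Let $M'$ codewords be list inputs, and choose one of them uniformly. Whenever the received list contains a second codeword, Bob errs with probability at least $\frac12$. The probability that it contains no second codeword is at most $\exp(-j(M'-1)/g)$. Hence
\[
j(M'-1)/g\le-\ln(1-2\eps)\le3\eps,\qquad\text{so}\qquad M'\le1+48\,n\eta^2/\eps .
\]
For large $g$ the code has at most $64\,n\eta^2/\eps$ messages. Both capacities thus fall short of their formulas by at least $\log(\eps/\eta^2)-8$.

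\subsection{The Joint Cost of Reliability and Secrecy}

On input $x$, Bob receives an erasure with probability $a$. Otherwise he receives the unordered pair $\{x,x'\}$, with $x'\ne x$ uniform. Eve receives $x$ with probability $b$. Otherwise she receives a uniform sign vector $s\in\{\pm1\}^n$ conditioned on $s_x=1$. Her channel is modelled on the entropy-loss bound for extractors~\cite{RTS}.

Conditioning on the second alternative in each case gives $\hmax{\sqrt a}(X|Y)\le1$ and $\hmin{\sqrt b}(X|Z)\ge\log n-1$. Thus $\Gamma^{a,b}_\prv\ge\log n-2$.

Take any code with error $\eps$, leakage $\delta$ and $M\ge16/\eta\ge64$ messages. Let $q_m$ be the input distribution of message $m$, and $\bar q$ the average of these. Assign each input $x$ to a message maximizing $q_m(x)$, and let $\mathcal X_m$ be the set assigned to $m$. Let $d(x)$ be the difference between the largest and second largest of the $M$ numbers $q_m(x)$. The quantity $v=\frac1M\sum_x\max_mq_m(x)$ is the probability of guessing the message from the input itself, so $1-\eps\le v\le1$. It follows that
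\begin{equation}\label{eq:dmass}
\tfrac1M\textstyle\sum_xd(x)\ge2v-1\ge\frac12 .
\end{equation}

Define
\[
w=\frac1{M(n-1)}\sum_{\{x,x'\}}\min\{d(x),d(x')\},
\]
where the sum runs over pairs assigned to different messages. For such a pair, $\max_m(q_m(x)+q_m(x'))$ is below the sum of the two separate maxima by at least $\min\{d(x),d(x')\}$. Bob's best average success probability therefore gives
\begin{equation}\label{eq:bob}
1-\eps\le a/M+(1-a)(v-w),\qquad\text{so}\qquad(1-v)+w\le\tfrac32\eta .
\end{equation}

The trace distance in~\eqref{eq:leak} equals $\frac b2\|q_m-\bar q\|_1+\frac{1-b}2\E_s|\langle s,q_m-\bar q\rangle|$, with $s$ uniform. Bound the first part using the set $\mathcal X_m$ and the second using (F3). Averaging over $m$,
\begin{equation}\label{eq:eve}
\delta\ge b\Big(v-\frac1M\Big)+\frac{1-b}{2\sqrt2}\cdot\frac1M\sum_m\|q_m-\bar q\|_2 .
\end{equation}
By~\eqref{eq:bob}, $\delta-b(v-1/M)\le\frac{25}{16}\mu$, so the average of $\|q_m-\bar q\|_2$ is at most $6\mu$. On $\mathcal X_m$ we have $q_m-\bar q\ge(1-1/M)d$. The numbers $r_m=(\sum_{x\in\mathcal X_m}d(x)^2)^{1/2}$ thus have average at most $8\mu$.

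So secrecy forces the encoder to spread out, and this makes $w$ large. Put $c=256\mu^2$ and $\tilde d=\min\{d,c\}$. Then
\[
\sum_{x\in\mathcal X_m}\big(d(x)-\tilde d(x)\big)\le\min\Big\{1,\frac{r_m^2}{4c}\Big\}\le\frac{r_m}{32\mu}.
\]
By~\eqref{eq:dmass}, the sums $h_m=\sum_{x\in\mathcal X_m}\tilde d(x)\le1$ satisfy $\sum_mh_m\ge M/4$. Using $\min\{d(x),d(x')\}\ge\tilde d(x)\tilde d(x')/c$, we obtain
\[
\frac32\eta\ge w\ge\frac{(\sum_mh_m)^2-\sum_mh_m^2}{2cMn}\ge\frac M{64\,cn}.
\]
Hence $M\le2^{15}n\eta\mu^2$. For large $n$ this also covers codes with $M<16/\eta$. Therefore $C^{\eps,\delta}_\prv\le\Gamma^{a,b}_\prv-\log\frac1{\eta\mu^2}+17$. The two families together prove the first part of Theorem~\ref{thm:opt}.

\subsection{The Smoothing Radii}

For the second part, take $n$ inputs, erased for Bob with probability $\eps$ and for Eve with probability $1-\delta$. Uncoded transmission gives $C^{\eps,\delta}_\prv\ge\log n$. As in~\eqref{eq:bob} and~\eqref{eq:eve}, a code with error $\eps'$ and leakage $\delta'$ satisfies
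\[
1-\eps'\le\eps/M+(1-\eps)v,\qquad \delta'\ge\delta(v-1/M),\qquad v\le1 .
\]
If $a<\eps$, choose $a<\eps'<\eps$ and $\delta'=\delta$. Otherwise $b<\delta$; choose $b<\delta'<\delta$ and then $\eps'>\eps$ with $(1-\eps')/(1-\eps)>\delta'/\delta$. In either case $M$ is bounded independently of $n$. By the lower bound in~\eqref{eq:prv} at $(\eps',\delta')$, so is $\Gamma^{a,b}_\prv$. This completes the proof of Theorem~\ref{thm:opt}.

\begin{remark}\label{rem:cap}
Without the cap, the lower bound in~\eqref{eq:prv} fails for every finite additive term when $(1-b)\eps<a<\eps<\frac12$. Choose $e\in(\eps,1)$ with $(1-b)e\le a$, and let $Z$ be trivial. Take one noiseless input of probability $b$, and $n$ equally likely inputs that are erased with probability $e$. Then $\hmin{\sqrt b}(X)-\hmax{\sqrt a}(X|Y)\ge\log n$, but a code with error $\eps$ has at most $1+e/(e-\eps)$ messages.
\end{remark}

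\section{Asymptotic Analysis}\label{sec:asy}

General formulas for the private capacity of a sequence of channels are given in~\cite{Hayashi,Ogawa}. Matching radii provide such a formula at fixed error and leakage, and at every diverging scale. Let $\Theta_n$ be arbitrary channels, $c_n$ real numbers, and $s_n\to\infty$. Put
\[
\mathsf R(\eps,\delta)=\liminf_n\frac{C^{\eps,\delta}_\prv(\Theta_n)-c_n}{s_n},\qquad
\mathsf G(\eps,\delta)=\liminf_n\frac{\Gamma^{\eps,\delta}_\prv(\Theta_n)-c_n}{s_n}.
\]
Theorem~\ref{thm:main} with $b=\delta$ gives
\[
\sup_{a<\eps}\mathsf G(a,\delta)\le\mathsf R(\eps,\delta)\le\mathsf G(\eps,\delta).
\]
The function $\mathsf G$ is monotone in its first argument. For each $\delta\in(0,1)$ we thus have $\mathsf R=\mathsf G$ for all but countably many $\eps$. The choices $s_n=n$ and $s_n=\sqrt n$ correspond to first- and second-order rates. The formula is a multi-letter one.

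For exponentially small errors the additive term affects the rate itself. If $\eps=2^{-nE}$ and $\delta=2^{-nE'}$ with $E,E'>0$, and $(a,b)=(\eps/2,\delta/2)$, then $\Delta_\prv=n(E+2E')+O(1)$. By Theorem~\ref{thm:opt}, some sequences of channels lose this entire amount.

\section{Conclusions}\label{sec:concl}

For error and leakage at most $\frac14$, Theorems~\ref{thm:main} and~\ref{thm:opt} determine, up to a universal constant, how far the capped smooth entropy formula can exceed the capacity. The optimality is that of a bound valid for all channels; a particular channel may have a smaller gap. We have not optimized the numerical constants, and we have not determined the optimal gap for larger $\eps$ or $\delta$. Finally, \cite{RR} mentions a weaker secrecy condition, in which $\bar\omega$ in~\eqref{eq:leak} may be any fixed state. Theorem~\ref{thm:main} holds for it with the same proof. Inequality~\eqref{eq:eve} uses the average state, however, so we leave the optimal gap under that condition open.

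\appendices
\section{Smooth Entropies}\label{app:ent}

Let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. With $\sigma$ ranging over states on $Y$,
\[
2^{\hmax{}(T|Y)_\rho}=\max_\sigma F(\rho,\id\otimes\sigma)^2,\qquad
2^{-\hmin{}(T|Y)_\rho}=\min_\sigma\inf\{\lambda:\rho\le\lambda\,\id\otimes\sigma\}.
\]
For a state $\rho$, the smooth max-entropy $\hmax r$ is the minimum of $\hmax{}$ over $\bar\rho\ge0$ with $\Tr\bar\rho\le1$ and $F(\rho,\bar\rho)^2\ge1-r^2$. The smooth min-entropy $\hmin r$ is the maximum of $\hmin{}$ over the same set. Neither decreases when a channel is applied to the conditioning system~\cite{TCR}. For a classical distribution $P$,
\begin{equation}\label{eq:clmax}
2^{\hmax{}(T|Y)_P}=\sum_y\Big(\sum_t\sqrt{P(t,y)}\Big)^2 .
\end{equation}

\begin{lemma}[Smoothing of Square Roots]\label{lem:smooth}
Condition {\rm(R)} holds with $\log\gamma=\hmax{\sqrt a}(T|Y)$, and {\rm(P)} holds with $-\log\lambda=\hmin{\sqrt b}(T|Z)$.
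\end{lemma}
\begin{IEEEproof}
Let $\rho$ be $\rho^{TY}$ or $\rho^{TZ}$, let $\bar\rho$ attain the smooth entropy, and put $F=F(\rho,\bar\rho)$. Choose a unitary $U$ with $\Tr\sqrt\rho\sqrt{\bar\rho}\,U=F$, and set $\Phi=F\sqrt{\bar\rho}\,U$. Then $\Phi\Phi^*\le\bar\rho$ and $\|\sqrt\rho-\Phi\|_2^2\le1-F^2$. The diagonal blocks $\Phi_t=\langle t|\Phi|t\rangle$ therefore satisfy $\sum_t\|\sqrt{\rho_t}-\Phi_t\|_2^2\le1-F^2$.

For (P), we have $\Phi_t\Phi_t^*\le\langle t|\bar\rho|t\rangle\le\lambda\sigma$. For (R), passing to diagonal blocks does not increase the trace norm, so
\[
\textstyle\sum_t\|\sqrt\tau\,\Phi_t\|_1\le\|(\id\otimes\sqrt\tau)\sqrt{\bar\rho}\|_1\le\sqrt{\gamma\Tr\tau}.
\]
Finally $\rho^{TY}\le\id\otimes\rho^Y$ implies $\gamma\ge F(\bar\rho,\id\otimes\rho^Y)^2\ge F^2\ge1-a$.
\end{IEEEproof}

\section{Standard Facts}\label{app:facts}

\noindent(F1) \emph{Factorization}~\cite{Douglas}. If $XX^*\le WW^*$, where $W$ may be rectangular, then $X=WC$ for a contraction $C$.

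\smallskip
\noindent(F2) \emph{Square-root measurement}~\cite[Lemma~1]{Cheng}. For $A,B\ge0$ and $0\le Q\le1$, with inverses taken on supports,
\[
\Tr\big[A(A+B)^{-1/2}B(A+B)^{-1/2}\big]\le\Tr A(1-Q)+\Tr BQ .
\]

\noindent(F3) \emph{Khintchine's inequality}~\cite{Szarek}. For a real vector $q$ and uniform signs $s$, $\E|\langle s,q\rangle|\ge\|q\|_2/\sqrt2$.

\begin{thebibliography}{99}
\bibitem{RR} J.~M. Renes and R.~Renner, ``Noisy channel coding via privacy amplification and information reconciliation,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011, arXiv:1012.4814.
\bibitem{WR} L.~Wang and R.~Renner, ``One-shot classical-quantum capacity and hypothesis testing,'' \emph{Phys. Rev. Lett.}, vol.~108, 200501, 2012.
\bibitem{Cheng} H.-C. Cheng, ``Simple and tighter derivation of achievability for classical communication over quantum channels,'' \emph{PRX Quantum}, vol.~4, 040330, 2023.
\bibitem{RSW} J.~Radhakrishnan, P.~Sen, and N.~A. Warsi, ``One-shot private classical capacity of quantum wiretap channel: Based on one-shot quantum covering lemma,'' arXiv:1703.01932.
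\bibitem{Wilde17} M.~M. Wilde, ``Position-based coding and convex splitting for private communication over quantum channels,'' \emph{Quantum Inf. Process.}, vol.~16, 264, 2017.
\bibitem{CG} H.-C. Cheng and L.~Gao, ``Tight one-shot analysis for convex splitting with applications in quantum information theory,'' arXiv:2304.12055.
\bibitem{YSP} W.~Yang, R.~F. Schaefer, and H.~V. Poor, ``Wiretap channels: Nonasymptotic fundamental limits,'' arXiv:1706.03866.
\bibitem{Wilde26} M.~M. Wilde, ``Convex splitting by binary quantum hypothesis testing,'' arXiv:2611.25496.
\bibitem{TH} M.~Tomamichel and M.~Hayashi, ``A hierarchy of information quantities for finite block length analysis of quantum tasks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{RT} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification,'' arXiv:2603.04493.
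\bibitem{RC} B.~Regula and H.-C. Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction,'' arXiv:2611.33270.
\bibitem{BT} S.~Beigi and M.~Tomamichel, ``Lower bounds on error exponents via a new quantum decoder,'' arXiv:2310.09014.
\bibitem{FL} W.~Fernandez de la Vega and G.~S. Lueker, ``Bin packing can be solved within $1+\eps$ in linear time,'' \emph{Combinatorica}, vol.~1, 1981.
\bibitem{TCR} M.~Tomamichel, R.~Colbeck, and R.~Renner, ``Duality between smooth min- and max-entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.
\bibitem{RLD} B.~Regula, L.~Lami, and N.~Datta, ``Tight relations and equivalences between smooth relative entropies,'' arXiv:2501.12447.
\bibitem{RTS} J.~Radhakrishnan and A.~Ta-Shma, ``Bounds for dispersers, extractors, and depth-two superconcentrators,'' \emph{SIAM J. Discrete Math.}, vol.~13, 2000.
\bibitem{Hayashi} M.~Hayashi, ``General non-asymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to wire-tap channel,'' arXiv:cs/0503088.
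\bibitem{Ogawa} T.~Ogawa, ``On general formulas for c-q channel resolvability,  private capacity, and q-q capacity,'' arXiv:2612.47463.
\bibitem{Douglas} R.~G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, 1966.
\bibitem{Szarek} S.~J. Szarek, ``On the best constants in the Khinchin inequality,'' \emph{Studia Math.}, vol.~58, 1976.
\end{thebibliography}

\end{document}
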